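# Emergent Asymmetry of Precision and Recall Beyond Hyperspheres: Closed Manifolds of Bounded Curvature and Non-Convex Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor Precision and Recall are standard measures of the fidelity and diversity of generative models. On a high-dimensional sphere they treat the inside and the outside of the real support very differently, and Khayatkhoei and AbdAlmageed conjectured the same for the boundary of any compact set. We show that the conjecture fails as stated, and we prove a corrected form that also covers arbitrary codimension.

Let the real data have density at most $L$ on a closed $m$-dimensional manifold in the unit ball, with normal curvatures at most $1/\rho$. We prove that such a manifold has an inside, whatever its shape: a step of length $t\le\rho$ along the mean curvature vector brings a typical point closer to exponentially many independent samples at once. Consider sample sizes up to order $\rho e^{c\rho^2m}/L$, omitting an exceptional set whose size on a logarithmic scale is bounded independently of the dimension. Then the outward step has Precision near 0, the inward step has Recall near 0, and a reweighted inward step has Precision near 1.

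The same holds for the boundary of any compact union of $\rho$-balls in the unit ball, without smoothness. It also holds, along a suitable direction, for any distribution in the unit ball whose close pairs are exponentially rare. Examples show that neither the exceptional sizes nor the reweighting can be dropped, and that the exponent $\rho^2m$ is optimal. In the same settings, with a smaller constant $c$, Chamfer and empirical Wasserstein distances prefer the inward step to the real distribution, with no exceptional sizes.

## 1 Introduction

Generative models are commonly judged on two axes: the realism of what they produce, and the share of the data that they reproduce. Precision and Recall (Sajjadi et al., 2018), in the nearest-neighbor form of Kynkäänniemi et al. (2019), are the usual way of reporting the two separately.

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ be independent samples from a real distribution $p_r$ and a generated distribution $p_g$ on $\mathbb R^d$. Let $r_i$ be the distance from $X_i$ to its $K$-th nearest real neighbor, where $1\le K<N$, and let $\hat S_r=\bigcup_iB(X_i,r_i)$. These balls are open, which matters only when distances tie. We study the expected values of four scores:

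$$
\begin{aligned}
\mathrm{Precision}(p_r,p_g)&=\mathbb P[Y_1\in\hat S_r], &\mathrm{Recall}(p_r,p_g)&=\mathrm{Precision}(p_g,p_r),\\
\mathrm{cRecall}(p_r,p_g)&=\mathbb P[\exists j:Y_j\in B(X_1,r_1)], &\mathrm{cPrecision}(p_r,p_g)&=\mathrm{cRecall}(p_g,p_r).
\end{aligned}
$$

The score cRecall is the Coverage of Naeem et al. (2020).

Khayatkhoei and AbdAlmageed (2023) discovered that, for data on a high-dimensional sphere, Precision is near 1 slightly inside the support and near 0 slightly outside, with the reverse for Recall. They argued that the relevant feature of the sphere is being closed, and conjectured that the asymmetry extends to every distribution on the boundary of a compact set. They also asked which assumptions it needs, for finite bounds, and whether other metrics share it.

The obstacle is that a general support lacks the features that make the sphere tractable. It has no center. It may have bottlenecks or many components, so Lipschitz functions need not concentrate. In codimension above one it does not even have two sides.

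We answer these questions for generators obtained by displacing the real data. Our contributions are as follows.

- **Geometry.** Closed manifolds of bounded curvature, and boundaries of unions of equal balls, look convex from all but an exponentially small fraction of their points, for any fixed test point. The inward direction is the mean curvature vector in the first case and the inner normal in the second. Any bounded distribution with exponentially rare close pairs has a similar direction.
- **Asymmetry.** In all three settings, with a density bound in the first two, we prove the asymmetry with finite bounds. It holds up to exponential sample sizes, outside an exceptional set of dimension-free logarithmic size. Precision near 1 may require reweighting the inward generator.
- **Exact conditions.** For manifolds with a fixed curvature bound, and subexponential density and sample size, we characterize when inward Precision and outward Recall tend to 1 at a prescribed sample size. We do the same for the asymmetry of the two complement scores.

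Section 2 isolates the mechanism and Section 3 states the main results. Section 4 treats other metrics, and Section 5 shows that the restrictions are needed. Sections 6 and 7 discuss related works and remaining questions.

## 2 A Motivating Example

Let $X$ be uniform on the unit sphere and let $z$ be a fixed point with $|z|\le2$. Then

$$|(1-t)X-z|^2=|X-z|^2-2t+t^2+2t\langle X,z\rangle ,$$

and the last term is $O(t/\sqrt d)$. An inward step therefore subtracts nearly the same amount from the squared distances to all real samples. The distances to the first few neighbors are almost equal, so this shift decides every membership test.[^1]

This argument has two ingredients: a common shift of distances, and the absence of gaps between neighbor distances. The second can fail. Replace the sphere by $N$ small, well separated spheres. With probability at least $1/e$, the sphere next to a generated point carries exactly one real sample. The ball of that sample reaches another sphere, so it covers the generated point on either side.

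We will see that the first ingredient survives on supports of any shape. The second, as this example suggests, can fail only at a few scales of $N$.

[^1]: The step must not be too short. The uniform distribution on the solid ball lies within $O(1/d)$ of the sphere, while inner products fluctuate at scale $d^{-1/2}$. For fixed $N$, its Precision therefore has the same limit as that of real data, which is below 1. So Proposition 3.1 of Khayatkhoei and AbdAlmageed (2023) needs a margin. We do not use their propositions.

## 3 Emergent Asymmetry Beyond Hyperspheres

Throughout, $p_r$ is supported in the closed unit ball, $X$ and $X'$ are independent draws from it, and $0<\rho\le1$. We consider three settings. Each comes with a dimension parameter $m$, a density bound $L$, and a measurable field $u$ of unit vectors, which we call *inward*.

**(M) Closed manifolds.** $S$ is a smooth compact $m$-dimensional submanifold without boundary, of any codimension and possibly disconnected. Its second fundamental form satisfies $|\mathrm{II}(v,v)|\le|v|^2/\rho$. The density of $p_r$ with respect to the normalized volume $\sigma$ of $S$ is at most $L$. We put $H=\frac1m\operatorname{tr}\mathrm{II}$ and $u=H/|H|$, taking any unit normal where $H=0$.

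**(B) Boundaries.** $S=\partial\Omega$, where $\Omega$ is a compact union of closed balls of radius $\rho$ inside the unit ball, and $m=d\ge2$. The density of $p_r$ with respect to the normalized Hausdorff measure $\sigma$ of dimension $d-1$ on $S$ is at most $L$. The vector $u(x)$ points to the center of a ball of radius $\rho$ in $\Omega$ that touches $x$. Every compact $C^2$ domain is such a union for some $\rho$, and so is every $\rho$-neighborhood of a compact set.

**(D) Distributions with rare close pairs.** $\mathbb P[|X-X'|\le8\rho]\le e^{-m}$ for some real $m>0$, and $L=1$. The field $u$ is supplied by Proposition 3.3.

We begin with manifolds. On a sphere, $\langle H(x),z-x\rangle$ equals 1 when $z$ is the center. The first proposition says that on any closed manifold of high dimension, every nearby point $z$ acts as a center for almost all $x$.

**Proposition 3.1.** *In setting (M), for all $|z|\le2$ and $0<\gamma\le1$,*

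$$\sigma\{x:|\langle H(x),z-x\rangle-1|\ge\gamma\}\le2e^{-\gamma^2\rho^2m/148}.$$

*Proof.* In Appendix A.

The second proposition needs no smoothness. It says that almost every tangent hyperplane has $z$ on its inner side, as it would for an interior point of a convex body.

**Proposition 3.2.** *In setting (B), for all $|z|\le1+\rho$ and $0<\gamma\le\rho$,*

$$\sigma\{x:\langle u(x),z-x\rangle\le\rho-\gamma\}\le\rho^{-1}e^{-\gamma^2d/8}.$$

*Proof.* In Appendix B.

For a smooth boundary that satisfies both settings, the two fields therefore agree outside an exponentially small set. The third proposition drops the geometry altogether.

**Proposition 3.3.** *In setting (D), there is a measurable unit field $u$ with*

$$\mathbb P[\langle u(X),X'-X\rangle<2\rho]\le3e^{-4\rho^2m/5}.$$

*Proof.* In Appendix C.

Fix $0<t\le\rho$. Let $p_{\rm in}$ and $p_{\rm out}$ be the laws of

$$Y^{\rm in}=X+tu(X),\qquad Y^{\rm out}=X-tu(X).$$

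If $S$ is smooth with reach at least $\rho$, then in (M) and (B) both generators lie at distance exactly $t$ from $S$. Put

$$\tau=\frac{\rho t}{2},\qquad \eta=\frac{2L}{\rho}\,e^{-\rho^2m/2400}.$$

Let $Z$ be independent of $X$, with law $p_r$, $p_{\rm in}$ or $p_{\rm out}$. In each setting, $\langle u(X),Z-X\rangle\ge3\rho/4$ with probability at least $1-\eta$. In (M), take $\gamma=1/4$ and use $|H|\le1/\rho$. In (B), take $\gamma=\rho/4$. In (D), use that $Z$ is within $\rho$ of an independent real point. Expanding squares gives the common shift of Section 2:

$$\mathbb P\Big[\,|Y^{\rm in}-Z|^2+\tau\le|X-Z|^2\le|Y^{\rm out}-Z|^2-\tau\Big]\ge1-\eta. \tag{1}$$

Conversely, (1) forces $\mathbb P[|X-X'|^2<\tau]\le\eta$. Up to the values of the constants, (D) is thus exactly the condition for such a shift to exist.

Our main result turns (1) into statements about the scores. Write $\alpha_N(s)=\mathbb P[\operatorname{dist}(X,\hat S_r)\le s]$, where $X$ is a fresh real point.

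**Theorem 3.4.** *Assume (M), (B) or (D), and let $0<t\le\rho$, $K\ge1$ and $0<\varepsilon<1$. There is a set $\mathcal E$ of sample sizes with*

$$\sum_{N\in\mathcal E}\frac1N\le\frac{C\,(K+\log(1/\varepsilon))}{\varepsilon\rho t},\tag{2}$$

*where $C$ is an absolute constant, such that the following hold for $K<N\le\varepsilon/(3\eta)$.*

*(i) If $N\notin\mathcal E$, then*

$$
\begin{aligned}
\mathrm{Recall}(p_r,p_{\rm in})&\le\varepsilon, &\mathrm{Precision}(p_r,p_{\rm out})&\le\varepsilon,\\
\mathrm{cPrecision}(p_r,p_{\rm in})&\le\varepsilon, &\mathrm{cPrecision}(p_r,p_{\rm out})&\ge1-\varepsilon,\\
\mathrm{cRecall}(p_r,p_{\rm in})&\ge1-\varepsilon, &\mathrm{cRecall}(p_r,p_{\rm out})&\le\varepsilon.
\end{aligned}
$$

*(ii) Let $\tilde X$ be the nearest neighbor of a real point among $\lceil\varepsilon N/3\rceil$ other real points, all drawn independently. Let $\tilde p_{\rm in}$ be the law of $\tilde X+tu(\tilde X)$. If $N\notin\mathcal E$, then*

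$$\mathrm{Precision}(p_r,\tilde p_{\rm in})\ge1-\varepsilon.$$

*(iii) Whether or not $N\in\mathcal E$,*

$$\alpha_N(\rho t/10)-\varepsilon\le\mathrm{Precision}(p_r,p_{\rm in})\le\alpha_N(t),\qquad \mathrm{Recall}(p_r,p_{\rm out})\ge\mathrm{Recall}(p_{\rm out},p_{\rm out})-\varepsilon .$$

*Proof.* In Appendix D.

The generator $\tilde p_{\rm in}$ reweights $p_{\rm in}$, so it lives on the same displaced surface. Parts (i) and (ii) thus give two generators, equally displaced from the real data, with Precision near 0 and near 1. Part (iii) says that no reweighting is needed if $\hat S_r$ comes close to most real points, which is the least one would ask of a support estimate.

To read (2), note that each doubling of $N$ contributes about $\log2$ to the sum. Fix $K$, $\varepsilon$ and $\rho$, and suppose $\log L=o(m)$. The theorem covers order $m$ doublings, and the exceptional sizes weigh as much as $O(1/t)$ of them. They are a vanishing fraction as soon as $tm\to\infty$.

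On manifolds the shift is known from both sides, which lets us decide what happens at a prescribed sample size. Let $e_N=\mathbb E\min_{i\le N}|X-X_i|^2$.

**Theorem 3.5.** *Consider a sequence of distributions in setting (M), with $\rho$ and $K$ fixed, $m,N\to\infty$ and $\log(LN)=o(m)$. Each limit of a score below is required for every fixed $t\in(0,\rho]$.*

*(a) Each of the statements $\mathrm{Precision}(p_r,p_{\rm in})\to1$ and $\mathrm{Recall}(p_r,p_{\rm out})\to1$ is equivalent to $\operatorname{dist}(X,\hat S_r)\to0$ in probability.*

*(b) Each of the four statements*

$$\mathrm{cRecall}(p_r,p_{\rm in})\to1,\quad \mathrm{cRecall}(p_r,p_{\rm out})\to0,\quad \mathrm{cPrecision}(p_r,p_{\rm in})\to0,\quad \mathrm{cPrecision}(p_r,p_{\rm out})\to1$$

*is equivalent to $e_N-e_{2N}\to0$. This condition also implies $\mathrm{Precision}(p_r,p_{\rm out})\to0$ and $\mathrm{Recall}(p_r,p_{\rm in})\to0$.*

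*Proof.* In Appendix E.

Both conditions involve only real data. The second says that doubling the sample no longer brings neighbors closer.

## 4 Symmetric Precision and Recall, and Other Metrics

Khayatkhoei and AbdAlmageed (2023) proposed symPrecision, the minimum of Precision and cPrecision, and symRecall, the minimum of Recall and cRecall. The expectation of a minimum is at most the minimum of the expectations. Theorem 3.4(i) therefore gives a guarantee for this proposal.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.4(i), expected symPrecision and expected symRecall are at most $\varepsilon$ for both $p_{\rm in}$ and $p_{\rm out}$.*

The guarantee concerns generators that move in one direction everywhere. Salvy et al. (2026) show that the symmetric scores can fail when one mode contracts and another expands.

Next we ask whether a different use of real-to-generated distances could help. Call a score *monotone* if, with the real sample fixed, it never gets worse when all distances between generated and real points decrease. Examples are Precision, Density and Coverage (Naeem et al., 2020), the two Chamfer scores of Vashist et al. (2026), and the Wasserstein distances between the two samples.

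**Proposition 4.2.** *Assume (M), (B) or (D), and let $0<t\le\rho$. For every $N$, samples from $p_{\rm in}$, $p_r$ and $p_{\rm out}$ can be coupled so that, with probability at least $1-N^2\eta$, every monotone score ranks them weakly in this order against an independent real sample. On this event, both Chamfer scores and the empirical $W_1$ distance favor $p_{\rm in}$ over $p_r$ by at least $\rho t/8$. Nevertheless $W_1(p_{\rm in},p_r)\ge\rho t/8-2\eta$.*

*Proof.* Obtain the three samples from the same base points, and apply (1) to the $N^2$ pairs. Real distances are at most 2, so the inward step shortens each by at least $\tau/4=\rho t/8$. Nearest-neighbor distances and optimal matching costs inherit this decrease. For the last claim, the function $y\mapsto\mathbb E|y-X'|$ is 1-Lipschitz, and the inward step lowers its mean by at least $(1-\eta)\tau/4-t\eta$. ∎

Thus, when $N^2\eta$ is small, no monotone score prefers the real distribution to this wrong one.

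## 5 Limits of the Asymmetry

The following examples refute the unrestricted conjecture. Each is the uniform distribution on a finite union of spheres of reach $\rho$, so it satisfies both (M) and (B) with $L=1$.

**Proposition 5.1.** *Fix $K$ and $0<t\le\rho\le1/100$.*

*(a) For every $N$ with $K<N\le1.04^d$, there is such a distribution with $\mathrm{Precision}(p_r,p_{\rm out})\ge1/e$.*

*(b) There is a sequence of such distributions for which $\mathrm{Precision}(p_r,p_{\rm in})\to0$ and $\mathrm{Precision}(p_r,p_r)\to0$ as $d\to\infty$, whenever $d^2\le N\le1.01^d$.*

*(c) For the same sequence and $N=\lceil(1-9\rho^2)^{-d/2}\rceil$, the asymmetry reverses: $\mathrm{cRecall}(p_r,p_{\rm in})\to0$ and $\mathrm{cRecall}(p_r,p_{\rm out})\to1$.*

*Proof.* In Appendix F.

Part (a) shows that exceptional sizes are needed, and part (b) that reweighting is needed. In (c), $N\le e^{5\rho^2d}$ for large $d$, so the exponent of the range in Theorem 3.4 is optimal up to a constant.

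Some bound on the density is needed as well. On the shell $\{1/2\le|x|\le1\}$, the uniform distribution on the inner sphere has $L=1+2^{d-1}$, and for it the two sides of the boundary exchange roles.

## 6 Related Works

**Fidelity and Diversity Metrics.** The closest work is Khayatkhoei and AbdAlmageed (2023), whose analysis concerns spheres. Räisä et al. (2025) tested many metrics on synthetic checks. Salvy et al. (2026) attributed several failures to hubness and proposed a correction, and Vashist et al. (2026) proposed Chamfer scores. We know of no earlier proof of the asymmetry for general closed supports. The bias of empirical Wasserstein losses was pointed out by Bellemare et al. (2017) and Stanczuk et al. (2021). Proposition 4.2 exhibits it throughout our three settings.

**The Curse of Dimensionality.** Beyer et al. (1999) studied the concentration of distances, which we do not assume. Proposition 5.1(b) uses hubs, in the sense of Newman et al. (1983) and Radovanović et al. (2010). Proposition 3.3 is a stochastic separation theorem in the spirit of Gorban and Tyukin (2017). Its proof combines the zonoid regions of Koshevoy and Mosler (1997) with Maurey's sampling argument (Pisier, 1981).

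**Geometry of Closed Supports.** Minkowski's classical formula says that $\langle H(x),z-x\rangle$ has mean 1; see Petrunin (2023, Lemma 3.1). Proposition 3.1 shows that it concentrates. For minimal submanifolds of the unit sphere, where $H(x)=-x$, such concentration is the fat equator effect of Gimeno i Garcia and Palmer (2024). Computing Jacobians through Jacobi fields is standard in optimal transport (Cordero-Erausquin et al., 2001). Expansion arguments for unions of balls go back to Kneser and Stachó (Stachó, 1976). Jog (2020) and Nayar (2021) bound the total surface area of such sets, and the coarea step in Appendix B is a local form of Nayar's inequality.

## 7 Conclusion

The asymmetry of Precision and Recall does not depend on convexity or symmetry of the support. Under curvature and density bounds, a closed support of high dimension has an inward direction. For most sample sizes up to an exponential limit, the nearest-neighbor scores separate the two sides, provided that the inward generator may be reweighted for Precision. Outward Recall is characterized on manifolds, but we have only a lower bound for it in the other two settings.

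Our constants are far from optimized and give no useful numbers at practical dimensions. We have also treated only displaced generators. It remains to find a score, necessarily non-monotone, that provably detects displacements whose sign varies along the support.

## A Proof of Proposition 3.1

We slide the manifold along itself, away from $z$. The total volume does not change, and this bounds an exponential moment of $\langle H,z-x\rangle$.

Let $f(x)=\frac12|x-z|^2$ on $S$. Its Hessian is

$$\nabla^2f(v,w)=\langle v,w\rangle+\langle\mathrm{II}(v,w),x-z\rangle.$$

Since $|x-z|\le3$ and $\rho\le1$,

$$|\nabla f|\le3,\qquad\|\nabla^2f\|\le4/\rho,\qquad\Delta f=m\big(1-\langle H,z-x\rangle\big).$$

Let $s$ be real with $b=|s|/\rho\le1/16$, and define $\Phi_s(x)=\exp_x(s\nabla f(x))$. Choose a parallel orthonormal frame along the geodesic $c(r)=\exp_x(rs\nabla f(x))$. In this frame the differential of $\Phi_s$ at $x$ is $J(1)$, where the matrix $J$ solves the Jacobi equation

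$$J''=-RJ,\qquad J(0)=I,\qquad J'(0)=s\nabla^2f(x).$$

Here $R(r)$ is symmetric, and the Gauss equation gives

$$\langle Rv,v\rangle=\langle\mathrm{II}(v,v),\mathrm{II}(c',c')\rangle-|\mathrm{II}(v,c')|^2 .$$

By polarization, $|\mathrm{II}(v,w)|\le|v||w|/\rho$. As $|c'|\le3|s|$, we get $\|R\|\le18b^2$.

The equation in integral form is

$$J(r)=I+rs\nabla^2f(x)-\int_0^r(r-w)R(w)J(w)\,dw .$$

Hence $\sup\|J\|\le1+4b+9b^2\sup\|J\|$ on $[0,1]$, so $\sup\|J\|\le4/3$. It follows that $J(1)=I+E$ with

$$\|E-s\nabla^2f(x)\|\le12b^2,\qquad\|E\|\le5b<1/2.$$

In particular $J(1)$ is invertible, and the series of the logarithm gives

$$\log\det J(1)\ge\operatorname{tr}E-m\|E\|^2\ge s\Delta f(x)-37mb^2. \tag{3}$$

Thus $\Phi_s$ is a local diffeomorphism of a compact manifold, homotopic to the identity. On each component it is a covering map that is surjective on the fundamental group, hence a diffeomorphism. Its Jacobian therefore has mean 1 under $\sigma$, and (3) gives

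$$\int e^{s\Delta f}\,d\sigma\le e^{37ms^2/\rho^2}.$$

Markov's inequality with $s=\pm\gamma\rho^2/74$ yields $\sigma\{|\Delta f|\ge\gamma m\}\le2e^{-\gamma^2\rho^2m/148}$. ∎

## B Proof of Proposition 3.2

We attach a solid region to the bad part of the boundary, and show that an enlarged copy of this region still fits in $\Omega$.

Let $A$ be the compact set of centers of the closed $\rho$-balls contained in $\Omega$. Then $\Omega=\{y:\operatorname{dist}(y,A)\le\rho\}$, every point of $S$ is at distance $\rho$ from $A$, and $|a-z|\le2$ for $a\in A$. Suppose $a,a'$ are nearest points of $A$ to $y,y'$. Adding $|y-a|^2\le|y-a'|^2$ and $|y'-a'|^2\le|y'-a|^2$ gives $\langle y-y',a-a'\rangle\ge0$. Consequently

$$|(\lambda y+\kappa a)-(\lambda y'+\kappa a')|\ge\lambda|y-y'|\qquad(\lambda>0,\ \kappa\ge0). \tag{4}$$

Let $G$ be the compact set of points $y\in\Omega$ that have a nearest point $a\in A$ with

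$$\langle y-a,a-z\rangle\le-\gamma|y-a|.$$

Choose one such $a$ for each $y\in G$. For $x\in S$ and $a=x+\rho u(x)$, we have $\langle u(x),z-x\rangle=\rho+\langle x-a,a-z\rangle/\rho$. So the set in the proposition is contained in $G\cap S$.

**The volume of $G$.** Put $\omega=\gamma\rho/4$ and $\lambda=(1-\gamma^2/4)^{-1/2}$, and define on $G$

$$T(y)=a+\lambda\big(y-a+\omega(a-z)\big).$$

With $r=|y-a|\in[0,\rho]$,

$$|y-a+\omega(a-z)|^2\le r^2-2\omega\gamma r+4\omega^2\le\rho^2(1-\gamma^2/4).$$

The last inequality holds at $r=0$ and $r=\rho$, hence in between by convexity. So $|T(y)-a|\le\rho$ and $T(G)\subset\Omega$.

Moreover $T(y)=\lambda y+\kappa a-\lambda\omega z$ with $\kappa=\lambda(\omega-1+\lambda^{-1})$. We have $\kappa\ge0$ because $1-\lambda^{-1}\le\gamma^2/4\le\omega$. By (4), $T$ has a $\lambda^{-1}$-Lipschitz inverse, so

$$\operatorname{vol}(G)\le\lambda^{-d}\operatorname{vol}(\Omega)\le e^{-\gamma^2d/8}\operatorname{vol}(\Omega). \tag{5}$$

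**From volume to area.** For $0<s\le1$, the map $x\mapsto sx+(1-s)a$ sends $G\cap S$ into $G\cap\{\operatorname{dist}(\cdot,A)=s\rho\}$. By (4), it multiplies distances by at least $s$. The coarea formula for the 1-Lipschitz function $\operatorname{dist}(\cdot,A)$ gives

$$\operatorname{vol}(G)\ge\int_0^\rho(r/\rho)^{d-1}\,dr\cdot\mathcal H^{d-1}(G\cap S)=\frac\rho d\,\mathcal H^{d-1}(G\cap S). \tag{6}$$

The same argument with $\Omega$ in place of $G$ shows that $\mathcal H^{d-1}(S)$ is finite.

Let $v_d$ be the volume of the unit ball. The isoperimetric inequality and $\operatorname{vol}(\Omega)\le v_d$ give

$$\mathcal H^{d-1}(S)\ge d\,v_d^{1/d}\operatorname{vol}(\Omega)^{1-1/d}\ge d\operatorname{vol}(\Omega).$$

Together with (5) and (6), this proves the claim. ∎

## C Proof of Proposition 3.3

We construct a convex core from which most of the data is far, and let $u$ point toward it.

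Put $\theta=8\rho$. The hypothesis forces $\theta<2$. Let $\ell=\lceil32/\theta^2\rceil$ and $\beta=e^{-m/(2\ell+2)}$. Since $\ell+1\le40/\theta^2$, we have $\beta\le e^{-4\rho^2m/5}$. The set

$$Q=\{\mathbb E[Xg(X)]:0\le g\le1/\beta,\ \mathbb Eg(X)=1\}$$

is nonempty, compact and convex. Let $\pi(x)$ be the nearest point of $Q$ to $x$. For $x\notin Q$, let $u(x)$ be the unit vector from $x$ to $\pi(x)$. On $Q$, let $u$ be any fixed unit vector.

For $x\notin Q$, the open half-space $\{y:\langle u(x),y-\pi(x)\rangle<0\}$ misses $Q$. Its mass is below $\beta$, since otherwise the conditional mean of $X$ on it would belong to $Q$. Therefore

$$\mathbb P[\langle u(x),X'-x\rangle<\operatorname{dist}(x,Q)]<\beta. \tag{7}$$

Now suppose $\operatorname{dist}(x,Q)<\theta/4$, and let $g$ represent $\pi(x)$. The average of $\ell$ independent draws from $g\,p_r$ has mean $\pi(x)$ and mean squared deviation at most $1/\ell\le\theta^2/32$. It is thus within $\theta/2$ of $x$ with probability at least $1/2$. As $g\le1/\beta$, the average $\bar X$ of $\ell$ independent draws from $p_r$ is within $\theta/2$ of $x$ with probability at least $\beta^\ell/2$.

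On the other hand, the hypothesis implies that every closed ball of radius $\theta/2$ has mass at most $e^{-m/2}=\beta^{\ell+1}$. Hence, for $X$ independent of $\bar X$,

$$\tfrac12\beta^\ell\,\mathbb P[\operatorname{dist}(X,Q)<\theta/4]\le\mathbb P[|X-\bar X|\le\theta/2]\le\beta^{\ell+1}.$$

So $\operatorname{dist}(X,Q)\ge\theta/4=2\rho$ outside an event of probability $2\beta$. Combining this with (7) finishes the proof. ∎

## D Proof of Theorem 3.4

We first replace each displacement by a change of radii. We then show that a change of radii is decisive at all but a few scales.

Let $\mu$ be a law on the ball of radius 2. Draw independent samples $U_1,\dots,U_N$ and $U_1',\dots,U_N'$ from $\mu$, and let $r_i$ be the neighbor radii of the first. Define the nondecreasing functions

$$\Pi_\mu(s)=\mathbb P[\exists i:|U_1'-U_i|^2<r_i^2+s],\qquad\Gamma_\mu(s)=\mathbb P[\exists j:|U_j'-U_1|^2<r_1^2+s].$$

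**Step 1: from displacements to radii.** Let $(\mu,\nu)$ be $(p_{\rm in},p_r)$ or $(p_r,p_{\rm out})$. Couple each query point with its counterpart from the other law. Each score involves $N$ pairs of a query and a center, so (1) and a union bound give

$$
\begin{aligned}
\mathrm{Precision}(\mu,\nu)&\le\Pi_\mu(-\tau)+N\eta, &\mathrm{cRecall}(\mu,\nu)&\le\Gamma_\mu(-\tau)+N\eta,\\
\mathrm{Precision}(\nu,\mu)&\ge\Pi_\nu(\tau)-N\eta, &\mathrm{cRecall}(\nu,\mu)&\ge\Gamma_\nu(\tau)-N\eta.
\end{aligned} \tag{8}
$$

**Step 2: smaller radii.** By a union bound, both $\Pi_\mu(-\tau)$ and $\Gamma_\mu(-\tau)$ are at most

$$g_N(\mu)=N\,\mathbb P[|U_1'-U_1|^2+\tau<r_1^2].$$

Condition on $U_1$, and put $F(s)=\mu\{y:|y-U_1|^2\le s\}$ and $q=1-F$. The squared distances from $U_1$ to $U_1',U_2,\dots,U_N$ are $N$ independent variables $\xi_1,\dots,\xi_N$ in $[0,16]$, with distribution function $F$.

By exchangeability, $g_N(\mu)$ is the expected number of indices $j$ for which $\xi_j+\tau$ is less than the $K$-th smallest of the other variables. Such an index has rank at most $K$, and the $K$-th smallest of the others is then the order statistic $\xi_{(K+1)}$. Therefore

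$$
\begin{aligned}
\tau g_N(\mu)&\le\sum_{j=1}^K\mathbb E[\xi_{(K+1)}-\xi_{(j)}]=\sum_{j=1}^Kj\,\mathbb E[\xi_{(j+1)}-\xi_{(j)}]\\
&=\sum_{j=1}^Kj\,\mathbb E\int_0^{16}\binom NjF^jq^{N-j}\,ds .
\end{aligned} \tag{9}
$$

We have $\frac jN\binom Nj=\binom{N-1}{j-1}$. Also $\sum_{N\ge j}\binom{N-1}{j-1}F^jq^{N-j}\le1$, since these are negative binomial probabilities. Hence

$$\sum_{N>K}\frac{g_N(\mu)}N\le\frac{16K}\tau. \tag{10}$$

**Step 3: larger radii.** Let $\zeta_n$ and $\zeta_N'$ be the smallest squared distances from $U_1$ to independent samples of sizes $n$ and $N$. Markov's inequality gives

$$\mathbb P[\zeta_n-\zeta_N'\ge\tau]\le h_{n,N}(\mu):=\frac1\tau\,\mathbb E\int_0^{16}q^n(1-q^N)\,ds. \tag{11}$$

For $a>0$ and $0\le q<1$, Bernoulli's inequality yields

$$\sum_{N\ge1}\frac{q^{aN}(1-q^N)}N=\log\frac{1-q^{1+a}}{1-q^a}\le\log(1+1/a),$$

and the sum vanishes when $q=1$. Thus

$$\sum_{N\ge1}\frac{h_{\lceil aN\rceil,N}(\mu)}N\le\frac{16}\tau\log(1+1/a). \tag{12}$$

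The radius $r_1$ is at least the distance from $U_1$ to the nearest of $U_2,\dots,U_N$ and one extra independent point. So (11) gives

$$1-\Gamma_\mu(\tau)\le h_{N,N}(\mu). \tag{13}$$

**Step 4: reweighting.** Let $n=\lceil\varepsilon N/3\rceil$. Draw $W_1,\dots,W_n$ and $X_0,\dots,X_N$ independently from $p_r$. Let $k(i)$ be the index of the point $W_k$ nearest to $X_i$, with ties broken by the smallest index. Put

$$V_i=W_{k(i)}+tu(W_{k(i)}).$$

Then $V_0$ has law $\tilde p_{\rm in}$ and is independent of $X_1,\dots,X_N$.

Call an index $i$ *good* if $|X_i-V_i|<|X_i-X_l|$ for all $l\in\{0,\dots,N\}\setminus\{i\}$. By (1) and (11), the index 0 fails to be good with probability at most $n\eta+h_{n,N}(p_r)$.

Call a good index *lonely* if no other good index has the same value of $k$. There are at most $n$ lonely indices. By exchangeability, 0 is lonely with probability at most $n/(N+1)$.

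If 0 is good and not lonely, then $V_0=V_i$ for some good $i\ge1$, so $V_0\in B(X_i,r_i)$. Therefore

$$\mathrm{Precision}(p_r,\tilde p_{\rm in})\ge1-N\eta-h_{n,N}(p_r)-\frac\varepsilon3-\frac1{N+1}. \tag{14}$$

**Step 5: the exceptional set.** Define

$$\delta_N=g_N(p_{\rm in})+g_N(p_r)+h_{N,N}(p_r)+h_{N,N}(p_{\rm out})+h_{\lceil\varepsilon N/3\rceil,N}(p_r)+\frac1{N+1},$$

and let $\mathcal E=\{N>K:\delta_N>\varepsilon/3\}$. By (10) and (12),

$$\sum_{N>K}\frac{\delta_N}N\le\frac{32K+32\log2+16\log(1+3/\varepsilon)}\tau+1,$$

which implies (2). For $N\notin\mathcal E$ with $N\eta\le\varepsilon/3$, part (i) follows from (8), Step 2 and (13). Part (ii) follows from (14).

For (iii), suppose $\operatorname{dist}(X,\hat S_r)\le s$. Then some $i$ has $|X-X_i|\le r_i+s$. Both $|X-X_i|$ and $r_i$ are at most 2, so $|X-X_i|^2\le r_i^2+4s$. Hence

$$\alpha_N(s/5)\le\Pi_{p_r}(s)\qquad(s>0). \tag{15}$$

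With $s=\tau$, (8) and (15) give the lower bound on Precision. The upper bound holds because $Y^{\rm in}\in\hat S_r$ implies $\operatorname{dist}(X,\hat S_r)\le t$. The bound on Recall follows from (8) and $\Pi_{p_{\rm out}}(\tau)\ge\Pi_{p_{\rm out}}(0)=\mathrm{Recall}(p_{\rm out},p_{\rm out})$. ∎

## E Proof of Theorem 3.5

We express all the scores through $\Pi=\Pi_{p_r}$ and $\Gamma=\Gamma_{p_r}$, and then determine when these two functions saturate.

Fix $t$, and choose $\gamma\to0$ so slowly that $N^2Le^{-\gamma^2\rho^2m/148}\to0$. Let $X_1,\dots,X_{2N}$ consist of the real sample and the base points of the generated sample. Put $Y_i=X_i+su(X_i)$, where $s=t$ for $p_{\rm in}$ and $s=-t$ for $p_{\rm out}$. By Proposition 3.1, with probability tending to 1,

$$|\langle H(X_i),z-X_i\rangle-1|\le\gamma\qquad\text{for all }i\ne j\text{ and }z\in\{X_j,Y_j\}.$$

Work on this event. Taking $z=X_j$ shows that $(1-\gamma)/2\le|H(X_i)|\le1/\rho$. Put $b_i=t^2-2s/|H(X_i)|$. Uniformly in $i\ne j$,

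$$|Y_i-X_j|^2=|X_i-X_j|^2+b_i+O(\gamma),\qquad|Y_i-Y_j|^2=|X_i-X_j|^2+b_i+b_j+O(\gamma).$$

For small $\gamma$, we have $\rho t\le|b_i|\le6t$. All the $b_i$ are negative for $p_{\rm in}$ and positive for $p_{\rm out}$.

For a ball centered at a real point, displacing the query $j$ is the same as adding $-b_j+O(\gamma)$ to the squared radius. For a ball centered at $Y_i$, the term $b_i$ cancels between the two sides of the membership test. What remains is a change of the squared radius lying between $\min_jb_j$ and $\max_jb_j$, up to $O(\gamma)$. Up to $o(1)$, the scores therefore lie in the following intervals.

| Scores | Interval |
|---|---|
| Precision of $p_{\rm in}$, Recall of $p_{\rm out}$ | $[\Pi(\tau),\Pi(7t)]$ |
| Precision of $p_{\rm out}$, Recall of $p_{\rm in}$ | $[\Pi(-7t),\Pi(-\tau)]$ |
| cRecall of $p_{\rm in}$, cPrecision of $p_{\rm out}$ | $[\Gamma(\tau),\Gamma(7t)]$ |
| cRecall of $p_{\rm out}$, cPrecision of $p_{\rm in}$ | $[\Gamma(-7t),\Gamma(-\tau)]$ |

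**Part (a).** Since $p_r$ has no atoms, all radii are positive almost surely, so $\Pi(s)\le\alpha_N(\sqrt s)$ for $s>0$. Together with (15), this shows that $\Pi(s)\to1$ for all $s>0$ exactly when $\alpha_N(s)\to1$ for all $s>0$. The first row of the table proves (a).

**Part (b).** In the notation of Appendix D with $\mu=p_r$,

$$e_N-e_{2N}=\mathbb E\int_0^{16}q^N(1-q^N)\,ds.$$

For $0<\delta<1$, let $I_\delta=\{s\in[0,16]:\delta\le NF(s)\le1/\delta\}$. This is an interval that depends on the center.

On $I_\delta$, the integrand is bounded below by a positive constant depending only on $\delta$, once $N$ is large. Off $I_\delta$, this integrand and those in (9) are bounded by a quantity that tends to 0 with $\delta$, uniformly in $N\ge2K$. Indeed, they are at most $\delta$ when $NF<\delta$, and at most $(NF)^Ke^{-NF/2}$ when $NF>1/\delta$. Hence $e_N-e_{2N}\to0$ if and only if $\mathbb E|I_\delta|\to0$ for every $\delta$.

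If these conditions hold, then (9) and (13) give $\Pi(-\tau)\to0$, $\Gamma(-\tau)\to0$ and $\Gamma(\tau)\to1$ for every fixed $t$. The table gives the six stated limits.

Suppose they fail. Along a subsequence there are $\delta,c>0$ such that, with probability at least $c$, the interval $I_\delta$ contains points $s_1,s_2$ with $s_2-s_1\ge c$. Given such a center, each of the following events has probability bounded below by a positive constant depending only on $\delta$ and $K$.

1. Some query is within squared distance $s_1$ of the center, and no other sample point is within squared distance $s_2$.
2. At least $K$ other sample points are within squared distance $s_1$, and no query is within squared distance $s_2$.

The first event keeps $\Gamma(-c)$ away from 0, and the second keeps $\Gamma(c)$ away from 1. By the last two rows of the table, each of the four statements in (b) fails when $7t\le c$. ∎

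## F Proof of Proposition 5.1

A spherical cap of directions with cosine above $0.28$ has measure at most $(1-0.28^2)^{d/2}=0.96^d$. A greedy choice therefore gives at least $1.04^d$ points on the sphere of radius $3/4$ with mutual distances at least $0.9$. We call spheres of radius $\rho$ around these points *peripheral*.

**(a)** Let $S$ consist of $N$ peripheral spheres. With probability $(1-1/N)^{N-1}\ge1/e$, exactly one real sample lies on the same sphere as the base point of a given generated point. The radius of that sample is at least $0.9-2\rho$, and the generated point is within $3\rho$ of it.

**(b)** Let $S$ consist of $M=\lceil d\cdot1.02^{d-1}\rceil$ peripheral spheres and a central sphere of radius $R=1.02\rho$ around the origin. The central sphere has mass $(1+o(1))/d$, and $N=o(M)$. With probability tending to 1, the central sphere carries more than $K$ real samples. Also, a given base point is peripheral and shares its sphere with no other sampled point.

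On this event, peripheral real samples have radius at most $0.75+\rho+R\le0.78$, and central ones have radius at most $2R$. The given point, displaced or not, is at distance at least $0.9-3\rho\ge0.87$ from the peripheral samples. It is at distance at least $0.71$ from the central ones. So it is not covered.

**(c)** This $N$ is in the range of (b) for large $d$. With probability tending to 1, the real sample $X_1$ is peripheral and shares its sphere with no other sampled point. Its $K$ nearest real neighbors and its nearest generated neighbor then come from the central sphere.

Each sample has $(1-9\rho^2)^{-d/2+o(d)}$ central points. A cap of directions with cosine above $\kappa\in(0,1)$ has measure $(1-\kappa^2)^{d/2+o(d)}$. So, in each sample, the $K$ largest cosines between central points and $X_1$ converge to $3\rho$ in probability.

Put $\varphi(r)=|X_1|^2+r^2-6\rho|X_1|r$. Up to $o(1)$, the squared radius of $X_1$ is $\varphi(R)$. Its squared distance to the nearest generated point is $\varphi(R-t)$ for $p_{\rm in}$ and $\varphi(R+t)$ for $p_{\rm out}$.

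Since $|X_1|\ge0.74$ and $R+t\le2.02\rho$, we have $\varphi'\le-0.4\rho$ on $[R-t,R+t]$. With probability tending to 1, the ball of $X_1$ therefore contains an outward sample and no inward one. ∎
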